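\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Finite perturbations of multi-population traffic flows:\\
critical penetration rates and the order of the cars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of stable and unstable drivers on a ring-road is locally stable, in any order, once the proportion $\tau$ of stable drivers exceeds a critical rate $\tau_0$. This theorem of Hayat, Piccoli and Xiang does not say how large the perturbations may be. We answer this question for smooth nonlinear car-following models as the number $n$ of cars tends to infinity. The rate $\tau_0$ is the first member of an explicit family $\tau_p$, $p\ge0$. If $p>0$ and $\tau>\tau_p$, then, for a proportion of the orderings tending to one, every perturbation of size $n^{-1/p}$ per car stays small and decays at rate at least $c/n^2$. If $\tau<\tau_p$, then, for a proportion of the orderings tending to one, such a perturbation of a single car reaches a size independent of $n$. For fixed $\tau\in(\tau_0,1)$, the size up to which perturbations stay small and decay is therefore $n^{-\kappa(\tau)+o(1)}$ for typical orderings, with an explicit $\kappa(\tau)>0$. It is $n^{-o(1)}$ when the populations are evenly spread and $e^{-\Theta(n)}$ for the worst ordering. These estimates extend to any finite number of populations.
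\end{abstract}

\section{Introduction}

A light touch on the brakes can grow, from one driver to the next, into a stop-and-go wave. The experiment \cite{Sug} showed that a circular track is enough to observe this, and the ring-road has become a standard setting for asking how many well-behaved vehicles are needed to keep a flow smooth \cite{CSSW,WBM}.

Hayat, Piccoli and Xiang \cite{HPX} treated a general second-order model with one stable and one unstable population. They found a critical penetration rate $\tau_0$ of stable vehicles. Above it the equilibrium flow is locally exponentially stable, and below it long rings are unstable. The order of the cars plays no role, because it does not change the spectrum. Bahavarnia and Taha \cite{BT} have since lowered the number of controlled vehicles needed on a given finite ring by working directly with the eigenvalues. Long-wave criteria for heterogeneous drivers are developed in \cite{Ngo,ET,KT}.

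These criteria concern infinitesimal perturbations. A group of unstable drivers, however, amplifies a disturbance even when the ring as a whole is stable. At the linear level this is the subject of string stability for heterogeneous platoons \cite{MBL} and of weak ring stability \cite{GBFD}. Numerical studies also indicate that the placement of the vehicles matters \cite{LWZ,JA}. This leaves two questions about the nonlinear system:
\begin{itemize}
\item Which penetration rate is needed to absorb perturbations of a prescribed size on a long ring?
\item How much does the admissible size depend on the order of the cars?
\end{itemize}

We answer both for smooth models, asymptotically in the number $n$ of cars. For typical orderings, perturbations of size $n^{-1/p}$ have their own critical penetration rate $\tau_p$. It is explicit, and it goes from $\tau_0$ to $1$ as $p$ goes from $0$ to $\infty$. Above $\tau_p$, all cars may be perturbed at once. Below $\tau_p$, perturbing one car produces a deviation that does not vanish as $n\to\infty$. At a fixed rate $\tau\in(\tau_0,1)$, evenly spread, typical and segregated orderings tolerate perturbations of size $n^{-o(1)}$, $n^{-\kappa(\tau)+o(1)}$ and $e^{-\Theta(n)}$ respectively, although their spectra coincide.

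The exponent comes from rare platoons of about $\log n$ cars with too many unstable drivers. At one fixed frequency of the linearized system this is a classical mechanism, namely the Cram\'er exponent of maximal segmental sums and random products \cite{KD,Kes}. The closest work in this respect is that of Huang, Hu, Xue and Wang \cite{HHXW}, who explain by large deviations the algebraic growth of Green's functions in disordered non-Hermitian chains. The idea that transient growth governs nonlinear thresholds is familiar from fluid mechanics \cite{TTRD}. Our main task is to show that the linear exponent is also the nonlinear one, in the maximum norm and for all times. A direct perturbation argument loses powers of $n$, because quadratic terms can be amplified again by other platoons and can accumulate over the long relaxation time. We show instead that the solution becomes slowly varying after a short time, and we then use a family of entropies, in the spirit of the theory of relaxation systems \cite{CLL}. The proof of amplification adapts the bootstrap argument of \cite{GS}.

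Section~\ref{sec:model} introduces the model and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves two estimates for a given ordering. They are applied to two populations in Section~\ref{sec:two} and to several in Section~\ref{sec:multi}. Section~\ref{sec:num} evaluates the rates on an example.

\section{Mixed traffic model on a ring-road}\label{sec:model}

There are $n$ cars of $m$ types, with $n_k$ cars of type $k$. An \emph{ordering} is a sequence $a=(a_1,\dots,a_n)$ in which each $k$ occurs $n_k$ times. All quantities indexed by cars are extended $n$-periodically to $j\in\mathbb Z$. The headways and speeds satisfy
\begin{equation}\label{eq:model}
\dot h_j=v_{j+1}-v_j,\qquad \dot v_j=f_j(h_j,\dot h_j,v_j),\qquad f_j:=f^{a_j}.
\end{equation}
As in \cite{HPX}, we fix a speed $\bar v$ and headways $\bar h^k$ with $f^k(\bar h^k,0,\bar v)=0$, and the road has length $\sum_kn_k\bar h^k$. Throughout the paper, each $f^k$ is $C^\infty$ near $(\bar h^k,0,\bar v)$, and at this point
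\begin{equation}\label{eq:abg}
(\alpha^k,\beta^k,\gamma^k):=(\partial_hf^k,\ \partial_{\dot h}f^k-\partial_vf^k,\ \partial_{\dot h}f^k)
\quad\text{satisfies}\quad \alpha^k>0,\quad \beta^k>\gamma^k>0 .
\end{equation}
Type $k$ is \emph{stable} if $\Delta^k:=(\beta^k)^2-(\gamma^k)^2-2\alpha^k$ is positive, and \emph{unstable} if it is negative. We write $\alpha_j=\alpha^{a_j}$, and similarly for the other quantities. The transfer function of type $k$, its gain and its logarithmic gain are
\[
F^k(s)=\frac{\gamma^ks+\alpha^k}{s^2+\beta^ks+\alpha^k},\qquad G_k(\omega)=|F^k(i\omega)|,\qquad H_k=\log G_k .
\]
Explicitly,
\begin{equation}\label{eq:gain}
G_k(\omega)^{-2}=1+\frac{\omega^2(\Delta^k+\omega^2)}{(\alpha^k)^2+(\gamma^k)^2\omega^2}.
\end{equation}
In particular $G_k(0)=1$, and all gains are at most $1$ for $|\omega|\ge\omega_0:=\max(0,-\min_k\Delta^k)^{1/2}$.

The perturbation is $z=(z_j)_j$, where $z_j=(y_j,u_j)=(h_j-\bar h_j,\,v_j-\bar v)$. It stays in the space $\mathcal H=\{z\in\mathbb R^{2n}:\sum_{j=1}^ny_j=0\}$. We denote by $|\cdot|$ the maximum norm and by $|\cdot|_2$ the Euclidean norm.

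\begin{defn}[Stability radius]
Let $r>0$. The radius $R(a,r)$ is the supremum of the $\varepsilon\ge0$ such that every solution with $z(0)\in\mathcal H$ and $|z(0)|\le\varepsilon$ is global, satisfies $|z(t)|\le r$ for all $t\ge0$, and tends to $0$ exponentially.
\end{defn}

We let $n\to\infty$ along any sequence for which $\pi^n:=(n_k/n)_k$ converges to a vector $\pi$ with positive entries. For an interval $I\subset\mathbb Z$, let $n_k(I)$ be the number of $j\in I$ with $a_j=k$. Three kinds of orderings will be compared.
\begin{itemize}
\item \emph{Typical orderings.} A property holds for \emph{almost all orderings} if the proportion of orderings having it tends to $1$ as $n\to\infty$.
\item \emph{Evenly spread orderings.} These satisfy $\big|n_k(I)-\pi^n_k|I|\big|\le2m$ for all $k$ and $I$.
\item \emph{Segregated orderings.} The cars of each type are consecutive.
\end{itemize}

\begin{rmk}\label{rmk:even}
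For any probability vector $\pi'$ there is an infinite word with $\big|n_k(I)-\pi'_k|I|\big|\le2m$ for all $k$ and $I$. Label the points $1/\pi'_k,2/\pi'_k,\dots$ by $k$ and read the labels in increasing order, breaking ties by $k$. If the $i$-th point is $x$, then $k$ occurs between $\pi'_kx-1$ and $\pi'_kx$ times among the first $i$ labels. Hence $x-m\le i\le x$, and the bound follows. For $\pi'=\pi^n$ the word is $n$-periodic, so evenly spread orderings exist.
\end{rmk}

\section{Main results}\label{sec:main}

In this section $m=2$, $\Delta^1>0>\Delta^2$ and $\pi=(\tau,1-\tau)$. Define
\begin{equation}\label{eq:taup}
\tau_p=\frac{N_p}{1+N_p},\qquad
N_p=\sup_{\omega>0}\frac{G_2(\omega)^p-1}{1-G_1(\omega)^p}\quad(p>0),\qquad
N_0=\sup_{\omega>0}\frac{H_2(\omega)}{-H_1(\omega)} .
\end{equation}
We first recall the known result.

\begin{thm}[{\cite[Theorem 3.3]{HPX}}]\label{th:HPX}
If $n_1/n>\tau_0$, the equilibrium flow is locally exponentially stable for every ordering. If the ratio $n_1/n$ is fixed and smaller than $\tau_0$, the flow is unstable for large $n$.
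\end{thm}

Thus $R(a,r)>0$ above $\tau_0$. Our first theorem gives the critical rate for perturbations of a prescribed size.

\begin{thm}\label{th:rate}
The function $p\mapsto\tau_p$ is continuous and nondecreasing from $[0,\infty)$ onto $[\tau_0,1)$. Let $p>0$ and $n_1/n\to\tau\in(0,1)$.
\begin{itemize}
\item[(1)] If $\tau>\tau_p$, there are $\eta,c>0$ such that, for almost all orderings, every solution with $z(0)\in\mathcal H$ and $|z(0)|\le n^{-1/p}$ is global and satisfies
\begin{equation}\label{eq:decay}
|z(t)|\le n^{1/p-\eta}\,e^{-ct/n^2}\,|z(0)|,\qquad t\ge0 .
\end{equation}
\item[(2)] If $\tau<\tau_p$, there are $r,C>0$ such that, for almost all orderings, some change of at most $n^{-1/p}$ in the initial speed of one car leads to $|z(t)|>r$ at a time $t\le C\log n$.
\end{itemize}
\end{thm}

The second theorem estimates the stability radius in the whole range $\tau_0<\tau<1$.

\begin{thm}\label{th:radius}
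Let $n_1/n\to\tau\in(\tau_0,1)$. The equation $\tau_p=\tau$ has a unique solution $p_*>0$. Set $\kappa=\kappa(\tau)=1/p_*$. There are $r_0,c,C>0$ such that the following holds for each fixed $r\in(0,r_0]$ and $\delta>0$.
\begin{itemize}
\item[(1)] For almost all orderings, $\ n^{-\kappa-\delta}\le R(a,r)\le n^{-\kappa+\delta}$.
\item[(2)] For $n$ large, every evenly spread ordering satisfies $R(a,r)\ge n^{-\delta}$.
\item[(3)] For $n$ large, every ordering satisfies $R(a,r)\ge e^{-Cn}$, and every segregated ordering satisfies $R(a,r)\le e^{-cn}$.
\end{itemize}
\end{thm}

In other words, local stability is decided by the geometric mean $G_1^{\tau}G_2^{1-\tau}$ of the gains. For typical orderings, stability under perturbations of size $n^{-1/p}$ is decided by their mean of order $p$. Theorem~\ref{th:multi} treats $m$ populations.

\begin{rmk}
The upper bounds say that the solution leaves a neighbourhood of the equilibrium whose size does not depend on $n$. We do not claim that a permanent wave forms afterwards. We also do not determine the factors $n^{o(1)}$, and in particular whether the radius in (2) is bounded away from zero.
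\end{rmk}

\section{Analysis of the system}\label{sec:analysis}

In this section $m$ is arbitrary. The letters $c,C$ denote positive constants that may change from line to line. They depend on the models and on the fixed parameters of each statement, but not on $n$, the ordering or the solution.

\subsection{Propagation along an interval of cars}

Near the equilibrium, \eqref{eq:model} takes the form
\begin{equation}\label{eq:forced}
\dot z_j=M_jz_j+\mathbf c_ju_{j+1}+b_j,\qquad
M_j=\begin{pmatrix}0&-1\\ \alpha_j&-\beta_j\end{pmatrix},\quad
\mathbf c_j=\begin{pmatrix}1\\ \gamma_j\end{pmatrix},
\end{equation}
with $b_j=\mathcal N_j(z_j,u_{j+1})$, where $\mathcal N_j$ is smooth, $\mathcal N_j(0)=0$ and $D\mathcal N_j(0)=0$. The matrix $\mathcal S_j(t)=e^{tM_j}$ decays exponentially, and the second component of $\mathcal S_j\mathbf c_j$ has Laplace transform $F_j$.

For a finite interval $I\subset\mathbb Z$, set
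\[
\Pi_I(\omega)=\prod_{j\in I}F_j(i\omega),\qquad
\Gamma(I)=\sup_{\omega\in\mathbb R}|\Pi_I(\omega)|=\max_{0\le\omega\le\omega_0}|\Pi_I(\omega)|\ge1 .
\]
Let $\mathcal K_I$ be the kernel supported in $[0,\infty)$ with Fourier transform $\Pi_I$. For $I=\emptyset$ it is the Dirac mass, whose $L^1$ norm is understood to be $1$. We write $(j,l)=\{j+1,\dots,l-1\}$.

Suppose that $z$ solves \eqref{eq:forced} with an arbitrary forcing $b$ and with $z(0)=0$. Duhamel's formula, applied to the cars $j,\dots,j+N$, gives
\begin{equation}\label{eq:duhamel}
z_j=\mathcal S_j*b_j+(\mathcal S_j\mathbf c_j)*\Big(\mathcal K_{(j,j+N+1)}*u_{j+N+1}+\sum_{l=j+1}^{j+N}\mathcal K_{(j,l)}*[\mathcal S_l*b_l]_2\Big).
\end{equation}
Here $*$ is convolution in time on $[0,\infty)$ and $[\,\cdot\,]_2$ is the second component. We call the term containing $u_{j+N+1}$ the \emph{leader term}.

\begin{lem}\label{lem:kernel}
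For every interval $I$ and every $t\ge0$,
\begin{equation}\label{eq:kernel}
\|\mathcal K_I\|_{L^1}\le C(1+|I|)\Gamma(I),\qquad
\int_0^t|\mathcal K_I|\le e^{Ct-|I|},\qquad
\int_0^\infty e^{cs}|\mathcal K_I(s)|\,ds\le C^{|I|}.
\end{equation}
Let $q\ge1$ be an integer and let $\mu>0$. If $|I|=N$, $\mu N\ge q+1$ and $|\Pi_I(\omega)|\le(1+\omega^2)^{-\mu N}$ for all $\omega$, then $\mathcal K_I\in C^q(\mathbb R)$ and
\begin{equation}\label{eq:smooth}
\|\mathcal K_I^{(q)}\|_{L^1}\le C_{q,\mu}N^{1-q/2}.
\end{equation}
\end{lem}

\begin{proof}
We may assume $I\ne\emptyset$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|\mathcal K\|_{L^1}\le C(\|\widehat{\mathcal K}\|_{L^2}+\|\widehat{\mathcal K}'\|_{L^2})$. The logarithmic derivative of each $F^k$ is bounded on the imaginary axis, so
\begin{equation}\label{eq:lip}
|\Pi_I'|\le C|I|\,|\Pi_I| .
\end{equation}
For $|\omega|\ge\omega_0$ each factor of $\Pi_I$ has modulus at most $\min(1,C/|\omega|)$. Hence $|\Pi_I|\le C\Gamma(I)/(1+|\omega|)$ on $\mathbb R$, and the first bound follows. The other two hold because exponentially weighted $L^1$ norms are submultiplicative under convolution. For the second, choose $C$ so that $\int_0^\infty e^{-Cs}|\mathcal K_{\{j\}}(s)|\,ds\le e^{-1}$ for all $j$.

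Finally, Bernoulli's inequality gives $(1+\omega^2)^{-2\mu N}\le(1+cN\omega^2)^{-q-1}$, so $\|\omega^i\Pi_I\|_{L^2}\le CN^{-i/2}$ for $0\le i\le q$. Together with \eqref{eq:lip}, this bounds the $L^2$ norms of $\omega^q\Pi_I$ and of its derivative by $CN^{1-q/2}$. The regularity follows from $(1+|\omega|^q)\Pi_I\in L^1$.
\end{proof}

We shall use the standard interpolation inequality
\begin{equation}\label{eq:interp}
\|\psi^{(i)}\|\le C_q\big(x^{-i}\|\psi\|+x^{q-i}\|\psi^{(q)}\|\big),\qquad 0\le i\le q,
\end{equation}
valid in $L^2(J)$ and in $L^\infty(J)$ on any real interval $J$ of length at least $x>0$.

\subsection{Nonlinear stability for a given ordering}

The next proposition has two hypotheses. The first says that moderately long groups of cars damp every nonzero frequency. The second controls the successive amplifications that a disturbance can undergo when nonlinear terms change its frequency on the way. The large parameter $Q$ will be $n$ or $e^n$.

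\begin{prop}\label{prop:stab}
Let $\mu>0$, $D\ge1$ and $\theta\in(0,1]$. There are $C_*,Q_0>0$ with the following property. Let $Q\ge\max(n,Q_0)$, $W=Q^\theta$ and $A,B\in[1,Q^D]$. Assume that:
\begin{itemize}
\item[(H1)] for some integer $1\le\ell\le(\log Q)^2$, every interval $I$ with $|I|=\ell$ satisfies $|\Pi_I(\omega)|\le(1+\omega^2)^{-\mu\ell}$ for all $\omega$;
\item[(H2)] $\Gamma(I_0)\cdots\Gamma(I_\nu)\le AB^\nu$ whenever $\nu\ge0$ and $I_0,\dots,I_\nu$ are disjoint intervals contained in one interval of at most $W$ cars.
\end{itemize}
Then every solution with $z(0)\in\mathcal H$ and $|z(0)|\le(ABW^6)^{-1}$ is global, and
\[
|z(t)|\le A\,W^{4-t/T_*}\,|z(0)|\quad\text{for all }t\ge0,\qquad T_*:=W+C_*n^2\log Q .
\]
\end{prop}

\begin{proof}
For $v$ near $\bar v$, let $g_j(v)$ be the solution near $\bar h_j$ of $f_j(g_j(v),0,v)=0$. Its derivative at $\bar v$ is $\bar g_j'=(\beta_j-\gamma_j)/\alpha_j>0$. Fix
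\[
\sigma_0=16\max\Big(1,\max_k\frac{\beta^k-\gamma^k}{\alpha^k}\Big)
\quad\text{and an integer}\quad q\ge\frac{20(D+\sigma_0+7)}{\theta}.
\]
Constants may depend on $q$ but not on $Q$. The number $Q_0$ is chosen last, and $o(1)$ refers to $Q\to\infty$. Let $N$ be a multiple of $\ell$ in $[W^{1/5},2W^{1/5}]$. We may assume $\varepsilon:=|z(0)|>0$, and we set
\[
\rho=AW^3\varepsilon,\qquad\text{so that}\qquad \rho B\le W^{-3}.
\]
Let $T$ be the largest time in $[0,Q^3]$ such that $|z|\le\rho$ on $[0,T]$. We shall prove that
\begin{equation}\label{eq:goal}
T=Q^3\qquad\text{and}\qquad |z(t_*)|\le\varepsilon/Q\ \text{ for some }t_*\in[1,T_*].
\end{equation}
Since $T_*\le Q^3$, the argument can then be restarted at $t_*$, and so on. At least $\lfloor t/T_*\rfloor$ restarts occur by time $t$. Thus $|z(t)|\le AW^3Q^{-\lfloor t/T_*\rfloor}\varepsilon$, which proves the proposition because $Q\ge W$.

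\medskip\noindent\textbf{Step 0: an iteration.}
Let $1\le N'\le N^4$ and $\zeta\ge0$. Suppose that nonnegative periodic sequences $X^{(0)},\dots,X^{(q)}$ satisfy
\begin{equation}\label{eq:iter}
X^{(i+1)}_j\le CN'\sum_{l=j}^{j+N'}\Gamma\big((j,l)\big)\Big(\zeta+\rho\max\big(X^{(i)}_l,X^{(i)}_{l+1}\big)\Big).
\end{equation}
Apply this inequality $q$ times. Each resulting product of factors $\Gamma$ involves disjoint intervals lying among $q(N'+1)\le W$ consecutive cars, so (H2) applies. With $Z=CN'(N'+1)\le W^{7/4}$ we get
\[
X_j^{(q)}\le AZ\zeta\sum_{i=0}^{q-1}(Z\rho B)^{i}+A(Z\rho B)^q\max_lX_l^{(0)} .
\]
As $Z\rho B\le1/W$, it follows that
\begin{equation}\label{eq:iterend}
\max_jX^{(q)}_j\le2AW^{7/4}\zeta+AW^{-q}\max_jX_j^{(0)} .
\end{equation}

\medskip\noindent\textbf{Step 1: short times.}
Let $X_j$ be the supremum of $|z_j-z_j(0)|$ on $[0,\min(T,2N^3)]$, so that $X_j\le2\rho$. On this interval $z-z(0)$ solves \eqref{eq:forced} with zero initial data and a forcing satisfying $|b_j|\le C(\varepsilon+\rho\max(X_j,X_{j+1}))$. Use \eqref{eq:duhamel} with $N^4$ in place of $N$. By the second bound in \eqref{eq:kernel}, the leader term is at most $C\rho\,e^{CN^3-N^4}\le\varepsilon$. The first bound in \eqref{eq:kernel} then gives \eqref{eq:iter} with $N'=N^4$, $\zeta=\varepsilon$ and $X^{(i)}=X$ for all $i$. Therefore
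\begin{equation}\label{eq:short}
|z|\le\varepsilon+2AW^{7/4}\varepsilon+2AW^{-q}\rho\le\rho/W\qquad\text{on }[0,\min(T,2N^3)].
\end{equation}
In particular $T>2N^3$.

\medskip\noindent\textbf{Step 2: the solution becomes slowly varying.}
Differentiating \eqref{eq:model} repeatedly shows that $|z^{(i)}|\le C\rho$ on $[0,T]$ for $i\le q$. We need a finer bound for the nonlinear term. For $t\in[N,T]$, put
\[
Y=N^{-q}\rho+\sup_{[t-N,t]}\max\big(|z_j^{(q)}|,|z_{j+1}^{(q)}|\big).
\]
By \eqref{eq:interp} with $x=(\rho/Y)^{1/q}\le N$, the $i$-th derivatives of $z_j$ and $z_{j+1}$ at $t$ are at most $C\rho^{1-i/q}Y^{i/q}$. A product of $s$ such derivatives of total order $q$ is thus at most $C\rho^{s-1}Y$. In the chain rule for $\partial_t^q\mathcal N_j$, the term with $s=1$ carries the factor $D\mathcal N_j=O(\rho)$. Hence
\begin{equation}\label{eq:tame}
|\partial_t^q\,\mathcal N_j(z_j,u_{j+1})(t)|\le C\rho Y .
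\end{equation}

Let $\chi$ be a fixed smooth function, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Then $\chi z$ solves \eqref{eq:forced} with $b_j=\chi\mathcal N_j+\chi'z_j$, and $|b_j^{(q)}|\le C\rho$ on $[0,T]$. Set
\[
X_j^{(i)}=\sup_{[2iN^2,T]}|z_j^{(q)}|,\qquad 0\le i\le q .
\]
Differentiate \eqref{eq:duhamel} for $\chi z$ exactly $q$ times, at a time $t\ge2(i+1)N^2$. In the leader term we put the derivatives on $\mathcal K_{(j,j+N+1)}$. Since $\ell$ divides $N$, (H1) and \eqref{eq:smooth} bound this term by $CN^{1-q/2}\rho$.

In the other terms we put the derivatives on $b_l$. By the third bound in \eqref{eq:kernel}, the values of $b_l^{(q)}$ at times before $t-N^2$ contribute at most $C^Ne^{-cN^2}\rho\le N^{-q}\rho$ in total. At later times \eqref{eq:tame} applies, with $Y\le N^{-q}\rho+\max(X_l^{(i)},X_{l+1}^{(i)})$. This proves \eqref{eq:iter} with $N'=N$ and $\zeta=N^{1-q/2}\rho$.

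The choice of $q$ gives $N^{q/4}\ge Q^{D+\sigma_0+7}$. Since $2qN^2\le N^3$, \eqref{eq:iterend} yields the first of the bounds
\begin{equation}\label{eq:slow}
|z^{(q)}|\le N^{-q/4}\rho,\qquad |\dot z|\le CN^{-1/4}\rho\qquad\text{on }[N^3,T].
\end{equation}
The second follows from \eqref{eq:interp} with $x=N^{1/4}$.

\medskip\noindent\textbf{Step 3: entropy inequalities.}
Let $\sigma=\sigma_0(\log Q)/\rho$, and let $\varphi$ be one of the two functions
\[
\varphi(u)=\frac{u^2}{2},\qquad \varphi(u)=\frac{\cosh(\sigma u)-1}{\sigma^2}.
\]
Define $e_j=h_j-g_j(v_j)$, $w_j=\varphi''(u_j)\in[1,Q^{\sigma_0}]$, and
\[
E=\sum_{j=1}^n\Big(\int_0^{u_j}\varphi'(x)\,g_j'(\bar v+x)\,dx+\varphi'(u_j)\,e_j\Big).
\]
We have $u_{j+1}-u_j=\dot y_j=g_j'(v_j)\dot u_j+\dot e_j$, so $\dot E=\sum_j(\varphi'(u_j)\dot y_j+w_j\dot u_je_j)$. Apply Taylor's formula to each term of the identity $\sum_j(\varphi(u_{j+1})-\varphi(u_j))=0$. With some $\xi_j$ between $u_j$ and $u_{j+1}$, this gives
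\begin{equation}\label{eq:entropy}
-2\dot E=\sum_{j=1}^n\big(\varphi''(\xi_j)\,\dot y_j^2-2w_j\dot u_je_j\big).
\end{equation}

We now work on $[N^3,T]$ and set $\Lambda=(\log Q)^3$. By \eqref{eq:slow}, $\sigma|u_j(t)-u_l(s)|=o(1)$ when $|j-l|\le\ell$ and $|t-s|\le\Lambda$. The function $\log\cosh$ is $1$-Lipschitz, so in this range
\begin{equation}\label{eq:weights}
w_j(t)=(1+o(1))\,w_l(s),\qquad \varphi''(\xi_j)=(1+o(1))\,w_j .
\end{equation}

The mean value theorem and the time derivative of \eqref{eq:model} give, respectively,
\begin{align*}
\dot u_j&=(\alpha_j+O(\rho))\,e_j+(\gamma_j+O(\rho))\,\dot y_j,\\
\ddot u_j&=(\alpha_j+O(\rho))\,\dot y_j+(\gamma_j+O(\rho))\,\ddot y_j-(\beta_j-\gamma_j+O(\rho))\,\dot u_j .
\end{align*}
Consequently $|e_j|\le C|\dot z_j|$, and
\begin{equation}\label{eq:CE}
\dot y_j=\bar g_j'\dot u_j+O(\rho|\dot u_j|+|\ddot z_j|),\qquad
e_j=\frac{1-\gamma_j\bar g_j'}{\alpha_j}\,\dot u_j+O(\rho|\dot u_j|+|\ddot z_j|).
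\end{equation}
Observe that
\[
(\bar g_j')^2-2\,\frac{1-\gamma_j\bar g_j'}{\alpha_j}=\frac{\Delta_j}{\alpha_j^2}=:d_j .
\]
Inserting \eqref{eq:weights} and \eqref{eq:CE} in \eqref{eq:entropy} and using Young's inequality, we obtain
\begin{equation}\label{eq:ent2}
-2\dot E\ge\sum_jw_j\Big(\big(d_j-\tfrac\mu2\big)\dot u_j^2-C|\ddot z_j|^2\Big).
\end{equation}

The coefficient $d_j$ is negative for unstable drivers, so we average over neighbouring cars. By \eqref{eq:gain}, $\log|F_j(i\omega)|=-d_j\omega^2/2+O(\omega^4)$. Thus (H1) implies $\sum_{j=i}^{i+\ell-1}d_j\ge2\mu\ell$ for every $i$. Since $\dot u_{l+1}-\dot u_l=\ddot y_l$, we also have $|\dot u_j-\dot u_i|\le V_i:=\sum_{l=i}^{i+\ell-1}|\ddot z_l|$ for $i\le j<i+\ell$. With \eqref{eq:weights} this gives
\[
\frac1\ell\sum_{j=i}^{i+\ell-1}d_jw_j\dot u_j^2
\ge w_i\big((2\mu-o(1))\dot u_i^2-C|\dot u_i|V_i-CV_i^2\big)
\ge w_i\big(\mu\dot u_i^2-CV_i^2\big).
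\]
Sum over $i=1,\dots,n$, and note that $\sum_iw_iV_i^2\le2\ell^2\sum_jw_j|\ddot z_j|^2$. By \eqref{eq:CE}, $|\dot z_j|^2\le C(\dot u_j^2+|\ddot z_j|^2)$. Hence \eqref{eq:ent2} becomes
\begin{equation}\label{eq:ent3}
\dot E\le-c\sum_jw_j|\dot z_j|^2+C\ell^2\sum_jw_j|\ddot z_j|^2 .
\end{equation}

Let $t_i=N^3+i\Lambda$ and $J_i=[t_i,t_{i+1}]$, and suppose $t_{i+1}\le T$. By \eqref{eq:interp} applied to $\dot z_j$, and by \eqref{eq:slow},
\[
\int_{J_i}|\ddot z_j|^2\le C\Lambda^{-2}\int_{J_i}|\dot z_j|^2+C\Lambda^{2q}N^{-q/2}\rho^2 .
\]
Integrate \eqref{eq:ent3} over $J_i$. Each $w_j$ varies by at most a factor $2$ on $J_i$, and $\ell/\Lambda=o(1)$, so the first term on the right is absorbed. The remainder is at most $C\ell^2nQ^{\sigma_0}\Lambda^{2q}N^{-q/2}\rho^2$. Since $\rho\le Q^{D+3}\varepsilon$ and $N^{q/2}\ge Q^{2D+2\sigma_0+14}$, we conclude that, for both choices of $\varphi$,
\begin{equation}\label{eq:ent4}
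E(t_{i+1})\le E(t_i)-c\int_{J_i}|\dot z|_2^2+\varepsilon^2Q^{-5}.
\end{equation}

\medskip\noindent\textbf{Step 4: the maximum norm.}
Take the second choice of $\varphi$. The integrals in $E$ lie between $c\varphi(u_j)$ and $C\varphi(u_j)$, and $\sigma|e_j|=o(1)$ by \eqref{eq:slow}. Therefore
\[
c\sum_j\cosh(\sigma u_j)-Cn\le\sigma^2E\le C\sum_j\cosh(\sigma u_j)\qquad\text{on }[N^3,T].
\]
By \eqref{eq:short}, $\sigma^2E(t_0)\le Cn$. There are at most $Q^3$ intervals $J_i$, and $\sigma\varepsilon\le1$. So \eqref{eq:ent4} gives $\sigma^2E(t_i)\le Cn$ whenever $t_i\le T$. It follows that $\cosh(\sigma u_j(t_i))\le CQ$, and hence $|u_j(t_i)|\le2\rho/\sigma_0$.

Since $|y_j|\le2\bar g_j'|u_j|+|e_j|$, we get $|z(t_i)|\le(\frac14+o(1))\rho$. By \eqref{eq:slow}, $z$ changes by $o(1)\rho$ during a time $\Lambda$. Together with \eqref{eq:short}, this shows that $|z|\le\rho/2$ on $[0,T]$. Thus $T=Q^3$.

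\medskip\noindent\textbf{Step 5: decay.}
Take $\varphi(u)=u^2/2$, so that $|E|\le C|z|_2^2$. Write $y_j=\tilde g_ju_j+e_j$, with $c\le\tilde g_j\le C$. Because $\sum_jy_j=0$, the weighted mean $\tilde u=\sum_j\tilde g_ju_j/\sum_j\tilde g_j$ satisfies $|\tilde u|\le Cn^{-1/2}|e|_2$. Moreover $|u_j-\tilde u|\le\sum_l|\dot y_l|\le\sqrt n\,|\dot y|_2$. Hence $|z|_2\le Cn|\dot z|_2$, and
\[
|z(t_i)|_2^2\le\frac2\Lambda\int_{J_i}|z|_2^2+2\Lambda\int_{J_i}|\dot z|_2^2\le C\Upsilon\int_{J_i}|\dot z|_2^2,
\qquad \Upsilon:=\frac{n^2}{\Lambda}+\Lambda\le Q^2 .
\]
Put $x_i=Q^2E(t_i)/\varepsilon^2$. As long as $|z(t_i)|_2>\varepsilon/Q$, the last term of \eqref{eq:ent4} is absorbed, and
\[
x_{i+1}\le x_i-\frac c\Upsilon\sqrt{1+x_i^2}.
\]
Each such step decreases $\operatorname{arsinh}x_i$ by at least $c/(2\Upsilon)$. But $|x_i|\le CnQ^2\rho^2/\varepsilon^2$, so $|\operatorname{arsinh}x_i|\le C\log Q$. Therefore $|z(t_i)|_2\le\varepsilon/Q$ for some $i\le C\Upsilon\log Q$. For this $i$ we have $t_i\le N^3+C(n^2+\Lambda^2)\log Q\le T_*$, if $C_*$ is large enough. This proves \eqref{eq:goal}.
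\end{proof}

\subsection{Nonlinear amplification by a platoon}

Let $\pi^*$ be a probability vector, and write $\operatorname{disc}(I)=\max_k\big|n_k(I)-\pi^*_k|I|\big|$. An interval of $K$ cars is called a \emph{$\pi^*$-platoon} if all its subintervals satisfy $\operatorname{disc}(I)\le K^{2/3}$, and those contained in its rearmost $\lceil K^{3/4}\rceil$ cars satisfy $\operatorname{disc}(I)\le2m$. The second condition makes the final amplitude independent of $K$.

\begin{prop}\label{prop:amp}
Assume that $\lambda:=\max_\omega\sum_k\pi^*_kH_k(\omega)>0$. There are $r_0,C_*,K_0>0$ with the following property. Suppose that the ordering contains a $\pi^*$-platoon of $K$ cars, where $K_0\le K\le n/C_*$. Then some change of at most $\exp(-\lambda K+C_*K^{2/3})$ in the initial speed of the car just ahead of the platoon leads to $|z(t)|>r_0$ at a time $t\le C_*K$.
\end{prop}

\begin{proof}
Number the cars of the platoon $-1,\dots,-K$, and put $I_{l,i}=\{-i,\dots,-l-1\}$ for $0\le l\le i\le K$. The constants $c,C$ below do not depend on $K$ or $r_0$. The functions $H_k$ are bounded on $[0,\omega_0]$, so
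\begin{equation}\label{eq:Gdisc}
\Gamma(I)\le\exp\big(\lambda|I|+C\operatorname{disc}(I)\big).
\end{equation}

\medskip\noindent\textbf{The linear response.}
Let $\psi$ be the $(2,2)$ entry of $\mathcal S_0$. It has Laplace transform $s/(s^2+\beta_0s+\alpha_0)$, and $\psi(0)=1$. Set $\psi_i=\mathcal K_{I_{0,i}}*\psi$. The maximum defining $\lambda$ is attained at a nonzero frequency. Evaluating $\widehat{\psi_K}$ there gives $\|\psi_K\|_{L^1}\ge e^{\lambda K-CK^{2/3}}$. By the third bound in \eqref{eq:kernel}, we can fix $C_1$ so that $\int_T^\infty|\psi_K|\le1$ for $T=C_1K$.

Let $\|\cdot\|$ be the supremum norm on $[0,T]$, and let $P_i=\|\psi_i\|$. For large $K$, the preceding bounds, \eqref{eq:kernel} and \eqref{eq:Gdisc} give
\[
P_0\ge1,\qquad P_i\le e^{\lambda i+CK^{2/3}},\qquad P_K\ge e^{\lambda K-CK^{2/3}} .
\]
Choose $i_0\in\{0,\dots,K\}$ maximizing $P_ie^{-3\lambda i/4}$. Comparison with $i=K$ shows that $K-i_0\le CK^{2/3}$ and $P_{i_0}=e^{\lambda K+O(K^{2/3})}$. Define
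\[
\varepsilon=2r_0/P_{i_0},\qquad \varrho_i=r_0\,e^{-3\lambda(i_0-i)/4}.
\]
Then $\varepsilon P_i\le2\varrho_i$ for $i\le i_0$, and in particular $\varepsilon\le2\varrho_0$. We also have
\begin{equation}\label{eq:Gtail}
\Gamma(I_{l,i})\le Ce^{\lambda(i-l)+\lambda(i_0-l)/4},\qquad 0\le l\le i\le i_0 .
\end{equation}
Indeed, either $l\ge K-\lceil K^{3/4}\rceil$ and $\operatorname{disc}(I_{l,i})\le2m$, or $i_0-l\ge K^{3/4}/2$, which dominates $K^{2/3}$.

\medskip\noindent\textbf{The nonlinear solution.}
Take $u_0(0)=\varepsilon$ and all other initial components equal to zero, so that $z(0)\in\mathcal H$. Suppose, for a contradiction, that $|z|\le r_0$ on $[0,T]$.

We first check that the perturbation has no time to travel around the ring. For $1\le j<n$ we have $z_j(0)=0$ and $|\dot z_j|\le C(|z_j|+|z_{j+1}|)$. Hence $\|e^{-C_2t}z_j\|\le e^{-1}\|e^{-C_2t}z_{j+1}\|$ for a suitable constant $C_2$. Thus $\|u_1\|\le r_0e^{C_2T-n+1}\le\varepsilon^2$, provided $C_*$ and $K_0$ are large.

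For small $r_0$, Duhamel's formula for one car gives $\|z_j\|\le C(|z_j(0)|+\|u_{j+1}\|)$, after absorbing a term $Cr_0\|z_j\|$. It follows that $\|\mathcal N_j\|\le C(|z_j(0)|+\|u_{j+1}\|)^2$. So the errors
\[
\mathcal E_0=u_0-\varepsilon\psi,\qquad \mathcal E_l=u_{-l}-\mathcal K_{\{-l\}}*u_{-l+1}\quad(1\le l\le K)
\]
satisfy $\|\mathcal E_0\|\le C\varepsilon^2$ and $\|\mathcal E_l\|\le C\|u_{-l+1}\|^2$. Furthermore,
\[
u_{-i}-\varepsilon\psi_i=\sum_{l=0}^i\mathcal K_{I_{l,i}}*\mathcal E_l .
\]
We prove by induction that $\|u_{-i}\|\le3\varrho_i$ for $0\le i\le i_0$. If this holds for all indices smaller than $i$, then $\|\mathcal E_l\|\le C\varrho_l^2$ for $l\le i$. By \eqref{eq:kernel} and \eqref{eq:Gtail},
\[
\|u_{-i}-\varepsilon\psi_i\|\le Cr_0^2\,e^{-5\lambda(i_0-i)/4}\sum_{l=0}^i(1+i-l)\,e^{-\lambda(i-l)/4}\le Cr_0\varrho_i .
\]
Choose $r_0$ so that $Cr_0\le1/2$. This closes the induction. At $i=i_0$ it also gives $\|u_{-i_0}\|\ge2r_0-r_0/2>r_0$, a contradiction.
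\end{proof}

\section{Two-phase traffic flow}\label{sec:two}

For two populations, we will see that $\tau\in(\tau_0,1)$ implies
\begin{equation}\label{eq:S}
\sum_k\pi_kH_k(\omega)<0\ \text{ for }\omega\ne0,\qquad
\sum_k\pi_k\frac{\Delta^k}{(\alpha^k)^2}>0,\qquad \min_k\Delta^k<0 .
\end{equation}
We state and prove the following three lemmas for any $m$, so that they also serve in Section~\ref{sec:multi}.

By \eqref{eq:gain}, the function $\widetilde H_k(\omega)=H_k(\omega)/\log(1+\omega^2)$ extends continuously to $[0,\infty]$, with values $-\Delta^k/(2(\alpha^k)^2)$ at $0$ and $-1/2$ at $\infty$. Let $\Xi(x)=(e^x-1)/x$, with $\Xi(0)=1$. This function is positive and increasing. For $p\ge0$ define
\[
\Psi(p,\omega)=\sum_k\pi_k\widetilde H_k(\omega)\,\Xi\big(pH_k(\omega)\big),\qquad \Phi(p)=\max_{0\le\omega\le\omega_0}\Psi(p,\omega).
\]
For $p,\omega>0$ we have
\begin{equation}\label{eq:Psi}
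\Psi(p,\omega)=\frac{\sum_k\pi_kG_k(\omega)^p-1}{p\log(1+\omega^2)} .
\end{equation}

\begin{lem}\label{lem:exp}
Assume \eqref{eq:S}.
\begin{itemize}
\item[(a)] There is $\mu>0$ such that $\sum_k\pi'_kH_k(\omega)\le-\mu\log(1+\omega^2)$ for all $\omega$ and all probability vectors $\pi'$ near $\pi$.
\item[(b)] There is $p_*\in(0,\infty)$ such that $\Phi(p)$ has the sign of $p-p_*$. Moreover, $\sum_k\pi_kG_k(\omega_*)^{p_*}=1$ for some $\omega_*>0$.
\item[(c)] If $0<p<p_*$, then $\sum_k\pi'_kG_k(\omega)^p\le1$ for all $\omega$ and all probability vectors $\pi'$ near $\pi$.
\end{itemize}
\end{lem}

\begin{proof}
The function $\sum_k\pi_k\widetilde H_k$ is continuous and negative on the compact set $[0,\infty]$. This gives (a) and $\Phi(0)<0$. The function $\Phi$ is continuous, and it tends to $+\infty$ because some gain exceeds $1$. Let $p_*$ be its first zero. Since $\Psi(p,0)=\Psi(0,0)<0$, the maximum $\Phi(p_*)$ is attained at some $\omega_*>0$. The numbers $H_k(\omega_*)$ are not all zero, so $\Psi(\cdot,\omega_*)$ is strictly increasing. This proves (b).

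For $p<p_*$, the strict inequality $\Phi(p)<0$ persists under small changes of $\pi$. This gives (c) on $[0,\omega_0]$, and beyond $\omega_0$ all gains are at most $1$.
\end{proof}

Let $\mathbb P$ be the uniform law on orderings. Let $\mathbb P_0$ be the law under which $a_1,\dots,a_n$ are independent with distribution $\pi^n$. Then $\mathbb P$ is $\mathbb P_0$ conditioned on the counts $(n_k)_k$. This is the most likely vector of counts, and there are at most $(n+1)^m$ such vectors. Hence
\begin{equation}\label{eq:tr1}
\mathbb P(\mathcal A)\le(n+1)^m\,\mathbb P_0(\mathcal A)\qquad\text{for every event }\mathcal A .
\end{equation}
For a prescribed pattern on $s$ cars, the ratio of the two probabilities is at most $n^s/(n(n-1)\cdots(n-s+1))$. So, for large $n$,
\begin{equation}\label{eq:tr2}
\mathbb P(\mathcal A)\le2\,\mathbb P_0(\mathcal A)\qquad\text{if $\mathcal A$ depends on at most $n^{1/3}$ cars}.
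\end{equation}

\begin{lem}\label{lem:typstab}
Assume \eqref{eq:S} and let $0<p<p_*$. Then the conclusion of Theorem~\ref{th:rate}(1) holds.
\end{lem}

\begin{proof}
Choose $p'\in(p,p_*)$ and $\theta\in(0,1/3)$ with $1/p'+\theta(6+8/p')<1/p$. We apply Proposition~\ref{prop:stab} with
\[
Q=n,\qquad W=n^\theta,\qquad \ell=\lfloor(\log n)^2\rfloor,\qquad A=(nW^4)^{1/p'},\qquad B=W^{4/p'} .
\]
By Hoeffding's inequality and \eqref{eq:tr2}, with probability at least $1-Cne^{-c\ell}$ every interval of $\ell$ cars has its proportions in the neighbourhood given by Lemma~\ref{lem:exp}(a). So (H1) holds for almost all orderings.

Let $1\le|I|\le W$. By independence and Lemma~\ref{lem:exp}(c),
\[
\mathbb E_0|\Pi_I(\omega)|^{p'}=\Big(\sum_k\pi^n_kG_k(\omega)^{p'}\Big)^{|I|}\le1 .
\]
By \eqref{eq:lip}, $\Gamma(I)$ is at most a constant times the maximum of $|\Pi_I|$ on a grid of mesh $1/W$ in $[0,\omega_0]$. Hence $\mathbb E_0\Gamma(I)^{p'}\le CW$.

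Empty intervals can be omitted in (H2). Up to periodicity, there are at most $nW^{2(\nu+1)}$ families of $\nu+1$ nonempty intervals to consider. Within each family the variables $\Gamma(I_i)$ are independent under $\mathbb P_0$. Markov's inequality and \eqref{eq:tr2} give
\[
\mathbb P\big(\text{(H2) fails}\big)\le2\sum_{\nu\ge0}nW^{2(\nu+1)}\frac{(CW)^{\nu+1}}{nW^{4(\nu+1)}}=O(1/W).
\]
Finally, $AW^4\le ABW^6=n^{1/p-\eta}$ for some $\eta>0$, and $(\log W)/T_*\ge c/n^2$. Proposition~\ref{prop:stab} now gives \eqref{eq:decay}.
\end{proof}

\begin{lem}\label{lem:typamp}
Assume that some type is stable, and that $Z:=\sum_k\pi_kG_k(\omega_*)^p\ge1$ for some $p>0$ and $\omega_*>0$. There are $r_0,C>0$ such that, for each $\delta>0$ and almost all orderings, some change of at most $n^{-1/p+\delta}$ in the initial speed of one car leads to $|z(t)|>r_0$ at a time $t\le C\log n$.
\end{lem}

\begin{proof}
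Set $\pi^*_k=\pi_kG_k(\omega_*)^p/Z$. A stable type has $G_k(\omega_*)<1$, so $\pi^*\ne\pi$ and the relative entropy $\mathcal D=\sum_k\pi^*_k\log(\pi^*_k/\pi_k)$ is positive. With $\lambda$ as in Proposition~\ref{prop:amp},
\[
0<\mathcal D=p\sum_k\pi^*_kH_k(\omega_*)-\log Z\le p\lambda .
\]

Consider the following words of length $K$, read from front to rear. In the first $K-\lceil K^{3/4}\rceil$ letters, every initial segment has discrepancy at most $K^{2/3}/3$. The remaining letters form a fixed word given by Remark~\ref{rmk:even} for $\pi^*$. For large $K$, all these words are $\pi^*$-platoons.

For independent letters of law $\pi^*$, the condition on the first part has probability at least $1/2$, by Hoeffding's inequality. Replacing $\pi^*$ by $\pi^n$ multiplies the probability of each admissible first part by $e^{-K\mathcal D+o(K)}$, as $K,n\to\infty$. The fixed rear part has probability $e^{-O(K^{3/4})}$. So a given interval of $K$ cars is a $\pi^*$-platoon with $\mathbb P_0$-probability at least $e^{-p\lambda K-o(K)}$.

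Take $0<\delta'<\min(1,p\delta)$ and $K=\lfloor(1-\delta')(\log n)/(p\lambda)\rfloor$. The last probability is then at least $n^{-1+\delta'-o(1)}$. The ring contains $\lfloor n/K\rfloor$ disjoint intervals of $K$ cars. By \eqref{eq:tr1}, the proportion of orderings in which none of them is a $\pi^*$-platoon is at most $(n+1)^m\exp(-n^{\delta'-o(1)})$, which tends to $0$. For the other orderings Proposition~\ref{prop:amp} applies, with a perturbation of size at most $n^{-(1-\delta')/p+o(1)}\le n^{-1/p+\delta}$. Its constant $r_0$ depends only on $\pi^*$ and the models, and not on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The ratios in \eqref{eq:taup} are nonnegative on $(0,\omega_0]$ and negative beyond $\omega_0$. Hence, for $p\ge0$,
\[
N_p=\max_{0\le\omega\le\omega_0}\ \frac{\widetilde H_2(\omega)}{-\widetilde H_1(\omega)}\cdot\frac{\Xi(pH_2(\omega))}{\Xi(pH_1(\omega))}.
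\]
On $[0,\omega_0]$ we have $\widetilde H_1<0\le\widetilde H_2$. The expression being maximized is therefore continuous in $(p,\omega)$ and nondecreasing in $p$. It tends to infinity with $p$ when $0<\omega<\omega_0$. This proves the assertion on $p\mapsto\tau_p$.

The same formula shows that
\begin{equation}\label{eq:sign}
\Phi(p)\ \text{ has the sign of }\ (1-\tau)N_p-\tau,\ \text{ which is the sign of }\ \tau_p-\tau .
\end{equation}
In particular, $\tau>\tau_0$ means $\Phi(0)<0$, which implies \eqref{eq:S}.

If $\tau>\tau_p$, then \eqref{eq:S} holds and $p<p_*$, so (1) follows from Lemma~\ref{lem:typstab}. If $\tau<\tau_p$, continuity gives $p'\in(0,p)$ with $\tau<\tau_{p'}$. By \eqref{eq:taup}, $\tau G_1^{p'}+(1-\tau)G_2^{p'}>1$ at some positive frequency. Lemma~\ref{lem:typamp}, with exponent $p'$ and $\delta=1/p'-1/p$, proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:radius}]
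By \eqref{eq:sign}, condition \eqref{eq:S} holds, and the number $p_*$ of Lemma~\ref{lem:exp} is the unique solution of $\tau_p=\tau$. The rest of the proof uses only \eqref{eq:S}.

(1) The lower bound follows from Lemma~\ref{lem:typstab} with $1/p=\kappa+\delta$, since \eqref{eq:decay} gives $|z(t)|\le n^{-\eta}\le r$. The upper bound follows from Lemma~\ref{lem:typamp}, applied with the pair $(p_*,\omega_*)$ of Lemma~\ref{lem:exp}(b).

(2) For an evenly spread ordering and large $n$, Lemma~\ref{lem:exp}(a) gives $\log|\Pi_I|\le|I|\sum_k\pi^n_kH_k+C\le C$ on $[0,\omega_0]$, for every $I$. So (H2) holds with $A=B=e^C$. The same lemma gives (H1) with $\ell=\lfloor(\log n)^2\rfloor$. Apply Proposition~\ref{prop:stab} with $Q=n$ and $\theta=\min(1,\delta/7)$. Initial data of size at most $n^{-\delta}$ are admissible. The corresponding solutions stay below $W^{-2}\le r$ and decay exponentially.

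(3) Take $Q=e^n$, $\theta=1$ and $\ell=n$. In any ordering, each interval of $n$ cars has proportions $\pi^n$, so (H1) holds for large $n$. Removing complete turns from an interval $I$ shows that $\Gamma(I)\le e^{Dn}$, where $D=\max(1,\max_k\sup H_k)$. Thus (H2) holds with $A=B=Q^D$, and Proposition~\ref{prop:stab} gives $R(a,r)\ge e^{-(2D+6)n}$.

For a segregated ordering, let $\pi^*$ be the unit mass at an unstable type, so that $\lambda>0$. If $c_1>0$ is small, the ordering contains a $\pi^*$-platoon of $K=\lfloor c_1n\rfloor\le n/C_*$ cars. Proposition~\ref{prop:amp} gives $R(a,r)\le e^{-\lambda K/2}$ for large $n$. We take for $r_0$ the smaller of the two values obtained here and in (1).
\end{proof}

\begin{rmk}
For a fixed ring with $n_1/n>\tau_0$, Proposition~\ref{prop:stab} applies with $\ell=n$ and $Q$ large enough. This recovers the stability statement of Theorem~\ref{th:HPX} without computing the spectrum.
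\end{rmk}

\section{Multi-phase traffic flow}\label{sec:multi}

With more than two populations, the penetration rate is replaced by the vector $\pi$. The exponent is still given by a mean of the gains.

\begin{thm}\label{th:multi}
Let $m\ge2$ and $\pi^n\to\pi$, where $\pi$ has positive entries and satisfies \eqref{eq:S}. Then
\[
p_*=\sup\Big\{p>0:\ \sum_{k=1}^m\pi_kG_k(\omega)^p\le1\ \text{ for all }\omega\in\mathbb R\Big\}
\]
belongs to $(0,\infty)$. Statements (1)--(3) of Theorem~\ref{th:radius} hold with $\kappa=1/p_*$, and the conclusion of Theorem~\ref{th:rate}(1) holds for every $p\in(0,p_*)$.
\end{thm}

\begin{proof}
By \eqref{eq:Psi} and Lemma~\ref{lem:exp}(b)--(c), the supremum is the number $p_*$ of that lemma. The last assertion is Lemma~\ref{lem:typstab}. The proofs of (1)--(3) given above use only \eqref{eq:S}, Lemmas~\ref{lem:exp}--\ref{lem:typamp} and Propositions~\ref{prop:stab}--\ref{prop:amp}, all of which were established for any $m$.
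\end{proof}

\section{Numerical example}\label{sec:num}

Consider the Bando--Follow-the-leader example of \cite[Section 7]{HPX},
\[
f^k(h,\dot h,v)=\mathsf a_k\,(V(h)-v)+20\,\frac{\dot h}{h^2},\qquad \mathsf a_1=4,\quad \mathsf a_2=0.5,\quad \bar h=10.4 .
\]
The discriminants reported there, $\Delta^1=7.28$ and $\Delta^2=-0.84$, correspond to $V'(\bar h)\approx1.275$. Evaluating \eqref{eq:taup} gives the following approximate values.
\begin{center}
\begin{tabular}{l|ccccc}
$p$ & $0$ & $1$ & $2$ & $4$ & $10$\\ \hline
size of the perturbation & infinitesimal & $n^{-1}$ & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/10}$\\
critical rate $\tau_p$ & $0.881$ & $0.883$ & $0.892$ & $0.916$ & $0.971$
\end{tabular}
\end{center}
Local stability thus tolerates about $12\%$ of unstable drivers. In the limit of long rings with typical orderings, perturbations of size $n^{-1/10}$ are guaranteed to stay small only when this share is below about $3\%$. If the unstable drivers are evenly spread, any share below $1-\tau_0$ is admissible for perturbations of size $n^{-\delta}$, for every fixed $\delta>0$.

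\end{document}
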